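\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\infl}{\rightsquigarrow}

\title{Counting versus Queuing in Dynamic Networks:\\
A Threshold at 2-Interval Connectivity under Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare distributed queuing and distributed counting in the dynamic network model of Kuhn, Lynch, and Oshman. Both problems place concurrent requests in a total order. Queuing returns to each request its predecessor, and counting returns its rank. Busch and Tirthapura showed that counting has the larger {\em total delay}, the sum of all response times, on many static graphs. Sharma and Busch asked whether this remains true in dynamic networks. We answer the question for randomized algorithms with unbounded messages against an oblivious adversary: in $T$-interval connected networks, counting is asymptotically harder than queuing if and only if $T\geq 2$.

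With $n$ nodes, the worst-case expected total delay of counting is $\Theta(n^2)$ for every $T$. For $T=1$ we prove that it is $\Theta(n^2)$ for queuing too, already in graphs of degree four. For $T\geq 2$ we give an error-free queuing algorithm with expected total delay $O(n^{2-1/41}\log n)$ in arbitrary graphs and $O(n^{5/3})$ in graphs of bounded degree. We also prove that error-free queuing needs $\Omega(n^{3/2})$ for every constant $T$, even if the network is rewired only once. Finally, for $T\geq 2$, bounded degree, and an oblivious adversary, both problems can be completed in $O(n^{4/3}\log^{2/3}n)$ rounds with high probability using $O(\log n)$-bit messages.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Nodes that compete for a mobile object, a lock, or a place in a multicast stream have to be put in some order. There are two standard ways to report that order. In {\em distributed queuing}, each requesting node is told which node precedes it. This is the service behind distributed directories such as the arrow protocol \cite{DH}. In {\em distributed counting}, each requesting node is told its rank.\footnote{This is the shared counter problem. It differs from the problem of finding the size of the network, which is also called counting in \cite{KLO}.}

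A rank depends on all earlier requests, whereas a predecessor can be found nearby. Busch and Tirthapura \cite{BT} turned this intuition into a theorem for static networks. They measured the {\em total delay}, which is the sum over all requests of the time until the request receives its answer, and showed that it is asymptotically larger for counting on many topologies. On a path of $n$ nodes, for example, counting needs $\Omega(n^2)$ and queuing needs only $O(n)$.

The static queuing protocols rely on a fixed spanning tree. Sharma and Busch \cite{SB} introduced the queuing problem to the model of Kuhn, Lynch, and Oshman \cite{KLO}, where no such tree is available. In this model an adversary picks the graph of every round. It only has to respect {\em $T$-interval connectivity}: any $T$ consecutive graphs share a connected spanning subgraph. The algorithms of \cite{SB} flood each request to the whole network before they enqueue it, so they make no use of the locality of queuing. That paper ends by asking for faster algorithms, for lower bounds, and for a dynamic counterpart of the separation in \cite{BT}. Our main objective is to determine when this counterpart exists.

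\paragraph{Contributions:}
Suppose that at most $k\leq n$ nodes issue one request each at time $0$. We allow randomization and consider the worst-case expected total delay. The adversary is oblivious, and messages are unbounded unless we say otherwise. Counting then costs $\Theta(nk)$ for every $T$, by an easy argument (Lemma~\ref{lemma:counting}). We prove the following for queuing.

\begin{itemize}
\item {\em There is no separation for $T=1$.} Queuing costs $\Theta(nk)$ once $k$ exceeds a constant (Theorem~\ref{theorem:one}). So it is asymptotically optimal to wait until every node knows every request. The lower bound holds on one fixed dynamic graph of degree four, even if the algorithm may fail with probability $1/3$.

\item {\em There is a polynomial separation for every $T\geq 2$.} An error-free algorithm has expected total delay $O(n^{2-1/41}\log n)$, with no restriction on the degrees (Theorem~\ref{theorem:general}). If the degrees are at most a known $\Delta$, we obtain $O((\Delta k)^{1/3}n^{4/3})$, which is $O(n^{5/3})$ for constant $\Delta$ (Theorem~\ref{theorem:bounded}).

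\item {\em The static bound cannot be recovered.} Error-free queuing costs $\Omega(n\sqrt{\min\{k,n/T\}})$ once this minimum exceeds a constant (Theorem~\ref{theorem:limit}). For $k=n$ and constant $T$ this is $\Omega(n^{3/2})$. The hard networks have degree three and are rewired at most once.

\item {\em The algorithm also works with $O(\log n)$-bit messages}, for $T\geq 2$ and bounded degree (Theorem~\ref{theorem:small}). It completes both queuing and counting in $O(n^{4/3}\log^{2/3}n)$ rounds with high probability. With other parameters it retains a separation in total delay by a factor of $\Omega(\sqrt{\log n})$.
\end{itemize}

The lower bounds also apply to the strongly adaptive adversary of \cite{SB}. The algorithm is correct against that adversary, but its performance bounds need an oblivious one.

The threshold comes from the fact that a request may be named as a predecessor only once. For $T=1$ the adversary can keep a node from hearing any reaction to its own messages for $\Omega(n)$ rounds. The node then cannot exclude that another node has heard exactly the same things and is making the same choice. For $T=2$, an edge that lasts two rounds lets its endpoints hand over the end of a partial queue without loss or duplication. This gives the separation when degrees are small. When degrees are large, the lasting edges can be hidden among many others, and handovers become too slow. We show that almost every node affected in this way has many round trips with many other nodes, and that it can use them to join a partial queue.

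\paragraph{Related Work:}
The concurrent cost of queuing in static networks was analyzed in \cite{HTW}, and for requests arriving over time in \cite{GK}. The model of \cite{BT} has a fixed, known graph and limits the number of messages that a node handles per step. We keep its cost measure and use the broadcast rounds of \cite{KLO}. We know of no earlier bounds on the total delay of queuing in dynamic networks, apart from those obtained by disseminating all requests.

For round complexity with $O(\log n)$-bit messages, \cite{SB} gives $O(n+nk/T)$ for $k$ concurrent requests. The network coding algorithm of Haeupler and Karger \cite{HKa} disseminates the requests in $O(nk/\log n+n\log n)$ rounds. For $k=n$ and constant $T$ these bounds are nearly quadratic, although they allow arbitrary degrees and adaptive adversaries. The nearly quadratic lower bounds of \cite{DPRSV,HKu} concern dissemination by token forwarding against a strongly adaptive adversary. Dissemination against oblivious adversaries is studied in \cite{AALPR,DMP}.

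Several of our tools are known. Random walks with a fixed stationary distribution on changing graphs are analyzed in \cite{AKL,SZ,SS}, and the norm decay argument in Lemma~\ref{lemma:bounded} is standard in that literature. Committing after a random number of exchanges is the idea of Varghese and Lynch for coordinated attack \cite{VL}. The graph in Section~\ref{section:frequent} resembles gossip schemes in which nobody hears their own information \cite{West}. The proof in Section~\ref{section:limitation} is a quantitative form of the two generals argument \cite{Gray}.

\paragraph{Outline of Paper:}
Section~\ref{section:preliminaries} defines the model and the two problems. Section~\ref{section:frequent} treats $T=1$. Section~\ref{section:stable} presents and analyzes the algorithm for $T\geq 2$. Section~\ref{section:limitation} proves the lower bound for general $T$, and Section~\ref{section:discussion} lists what remains open.

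\section{Preliminaries}
\label{section:preliminaries}

\subsection{Dynamic Network Model}

There are $n$ nodes with distinct $O(\log n)$-bit identifiers (UIDs), taken from a name space of size at least $n^3$. Round $r\geq 1$ lasts from time $r-1$ to time $r$ and has an undirected graph $G_r$ on these nodes. Each node chooses one message without knowing $G_r$, and then receives the messages of its neighbors in $G_r$. The network is {\em $T$-interval connected} if $G_r\cap\cdots\cap G_{r+T-1}$ is connected for every $r$. In particular, it is $2$-interval connected whenever $T\geq 2$. It has {\em degree at most $\Delta$} if every $G_r$ does.

We write $(u,t)\infl(v,t')$, and say that $u$ at time $t$ {\em influences} $v$ at time $t'$, if there are nodes $u=u_t,u_{t+1},\ldots,u_{t'}=v$ such that $u_{r-1}$ and $u_r$ are equal or adjacent in $G_r$ for all $t<r\leq t'$. Since every graph is connected, every node influences every other node within $n-1$ rounds \cite{KLO}.

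\subsection{Distributed Queuing and Counting Problems}

An {\em instance} consists of the graph sequence, the UIDs, and a set of at most $k$ nodes that issue a request at time $0$. The adversary is {\em oblivious}: it fixes the instance before any coins are tossed. The nodes know $n$, $T$, the bound $k$, and the degree bound if there is one. We identify a request with its node.

Every request produces one irrevocable output. A run solves {\em queuing} if, for some total order of the requests, the first request outputs $\bot$ and every other request outputs the UID of its predecessor. The symbol $\bot$ stands for the initial head of the queue. A run solves {\em counting} if the outputs are $1,2,\ldots,k'$ in some order, where $k'$ is the number of requests. An algorithm is {\em error-free} if it solves every instance with probability one.

The {\em delay} of a request is the time of its output. The {\em total delay} is the sum of the delays. The {\em cost} of an algorithm is the supremum of its expected total delay over all instances.

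The lower bound in the next lemma is the usual argument that a large rank requires knowledge of many requests (cf.\ \cite{BT}).

\begin{lemma}
\label{lemma:counting}
With unbounded messages, both problems have deterministic algorithms of cost $O(nk)$. For $k\geq 100$, every counting algorithm that succeeds with probability at least $2/3$ on each instance has cost $\Omega(nk)$, even on a static path.
\end{lemma}

\begin{proof}
After $n-1$ rounds all nodes can know all requests and sort them by UID.

For the lower bound, place $k$ requests on a path at spacing $\lfloor n/k\rfloor$ and let $t=\lfloor n/100\rfloor$. At most $w=1+k/25$ requests lie within distance $t$ of a request $v$. Until time $t$, the node $v$ behaves as in the instance that has only these requests, where a rank above $w$ is an error. Hence $v$ outputs such a rank by time $t$ with probability at most $1/3$. By Markov's inequality, fewer than $2k/3$ requests do so with probability at least $1/2$. With probability at least $1/6$ the run is also correct. In that case at most $2k/3+w\leq 3k/4$ requests finish by time $t$.
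\end{proof}

\section{Queuing in Frequently Changing Graphs}
\label{section:frequent}

We show that queuing is as slow as counting in $1$-interval connected graphs. The requests come in pairs of {\em twins}. Two twins receive the same messages, and for $\Omega(n)$ rounds these messages depend on neither of them.

\begin{theorem}
\label{theorem:one}
There is a constant $k_0$ such that the following holds for $k_0\leq k\leq n$. Every queuing algorithm that succeeds with probability at least $2/3$ on each $1$-interval connected instance of degree at most four has cost $\Omega(nk)$. This holds for unbounded messages and with shared randomness.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/3\rfloor$. Put two twins at each {\em position} $i\in\mathbb{Z}_m$, and take $m$ further nodes as {\em relays}, also indexed by $\mathbb{Z}_m$. In round $r$, relay $j$ is adjacent to the four twins at positions $j+2r$ and $j+2r+1$. The at most two remaining nodes are permanently attached to a twin at position $0$ and count as part of that position. Every graph is connected and has degree at most four.

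Suppose that a relay hears position $i$ in round $r$ and is heard at position $i'$ in a round $r'>r$. Then $i'-i$ is congruent to one of $2(r'-r)-1$, $2(r'-r)$, and $2(r'-r)+1$. So each passage through a relay advances by at least $1$ and at most $3(r'-r)$ positions. Let $t=\lfloor m/10^4\rfloor$. It follows that the messages received at a position $i\neq 0$ up to time $t$ are influenced only by the relays and by positions $i-3t,\ldots,i-1$.

Let $h=\lfloor k/12\rfloor$, and choose $k_0$ so that $h\geq 10^4$. Let $g=\lfloor m/(2h)\rfloor\geq m/(4h)$. The requests are the twins at positions $g,2g,\ldots,hg$, and {\em pair $j$} is the pair at position $jg$. Give every node an independent {\em seed}, consisting of a uniformly random UID and its private coins. Reveal first the shared randomness and the seeds of all nodes without requests. Then reveal the seeds of pairs $1,\ldots,h$ in this order.

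Since $hg\leq m/2$ and $3t<m/2$, all messages that pair $j$ receives up to time $t$ are determined before its seeds are revealed. Given what has been revealed until then, its two twins therefore act independently and with the same distribution up to time $t$.

Let $A_j$ consist of $\bot$ and the UIDs of the requests at positions $jg-3t,\ldots,jg-1$. Then
\[
|A_j|\leq 1+6t/g\leq 1+24h/10^4\leq h/400 .
\]
Call a twin of pair $j$ {\em early} if it outputs an element of $A_j$ by time $t$. Let $p_j$ be the conditional probability of this event for one twin. Say that pair $j$ {\em clashes} if both twins are early and have the same output. By the Cauchy--Schwarz inequality, a clash has conditional probability at least $p_j^2/|A_j|\geq 400p_j^2/h$.

Let $I_j$ indicate that no pair before $j$ clashes. At most one pair is the first to clash, so $\sum_j\E[I_jp_j^2]\leq h/400$. A second use of Cauchy--Schwarz gives $\sum_j\E[I_jp_j]\leq h/20$. Let $Z$ count the early twins in the pairs with $I_j=1$. Then $\E Z\leq h/10$, and $\Pr[Z\geq h]\leq 1/10$.

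The UIDs are distinct except with probability $1/n$. Also, except with probability $1/n$, no request outputs by time $t$ the UID of a request that has not influenced it, because that UID is independent of the output. So with probability at least $2/3-2/n-1/10>1/2$, both of these statements hold, the run is correct, and $Z<h$. In such a run there is no clash, and every request that finishes by time $t$ is early. Hence more than $h$ of the $2h$ requests have delay greater than $t$. By averaging, some assignment of distinct UIDs has expected total delay at least $h(t+1)/2=\Omega(nk)$.
\end{proof}

\section{Queuing in More Stable Graphs}
\label{section:stable}

We now assume $2$-interval connectivity. Algorithm~1 first collects the requests in disjoint lists, which we call {\em chains}. A request that is not first in its chain can output as soon as it knows the preceding member. The chains are concatenated $O(n)$ rounds later, and only then do their first members finish. The goal is thus to place most requests quickly while creating few chains.

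There are two kinds of chains. A {\em walker} carries its chain on a random walk and appends the requests it visits. A {\em leader} is a node that keeps a chain and appends requests that reach it from a distance. A request is {\em free} until it {\em commits} to one walker or one leader, and it commits at most once.

Committing to a leader is risky, since the answer may not come back in time. We control the risk by counting round trips. For nodes $v\neq\ell$ put $t_0=0$, and let $t_j$ be the least $t$ such that
\[
(v,t_{j-1})\infl(\ell,t')\infl(v,t)\quad\text{for some }t'.
\]
We say that $v$ completes its $j$th {\em round trip} with $\ell$ at time $t_j$. These times depend only on the graph sequence. Except in Theorem~\ref{theorem:small}, every message contains the UID and the entire history of its sender. So $v$ recognizes each $t_j$ when it occurs, and knows by time $t_1$ whether $\ell$ is a leader.

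\begin{figure}[t]
\hrule\smallskip
\noindent{\bf Algorithm 1:} Queuing at node $u$, with parameters $d,\tau,p,\lambda_1,\lambda_2,M_1,M_2$.
\smallskip\hrule\smallskip
{\small
\noindent{\bf Initialization.} With probability $p$, create a walker with an empty chain. For $i=1,2$, become a leader of class $i$ with probability $\lambda_i$, and draw a threshold $\theta_i$ uniformly from $\{1,\ldots,M_i\}$. All choices are independent. A leader keeps one chain, initially empty.

\smallskip
\noindent{\bf Joining phase.} For $s=1,\ldots,\tau$, {\em step} $s$ consists of rounds $2s-1$ and $2s$.
\begin{enumerate}
\item In round $2s-1$, learn the current neighbors. The node is {\em heavy} in step $s$ if there are more than $d$ of them, and {\em light} otherwise.
\item In round $2s$, announce whether $u$ is light. If it is, choose at most one addressee for each walker held, independently. Each neighbor from round $2s-1$ is chosen with probability $1/(2d)$. A walker passes to its addressee exactly if the addressee is light and is a neighbor in round $2s$.
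\end{enumerate}
At time $0$ and at the end of every round of this phase, do the following, breaking ties arbitrarily.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $u$ is a free request and holds a walker, commit to it and append $u$ to its chain.
\item If $u$ is a free request and has just completed its $\theta_i$th round trip with a leader of class $i$, commit to that leader.
\item If $u$ is a leader, append every request newly known to have committed to $u$.
\item On learning that $u$ has a preceding member in a chain, output the UID of that member.
\end{enumerate}
\noindent{\bf Closing phase.} In $n-1$ further rounds, learn the states of all nodes at time $2\tau$. Each request that is in no chain becomes a chain by itself. Concatenate the nonempty chains in the order of the UIDs of their first members. If $u$ is an unfinished request, output according to this order.
}
\smallskip\hrule
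\end{figure}

\subsection{Analysis}

\paragraph{Progress and Correctness:}
We begin with two lemmas that hold for all parameters.

\begin{lemma}
\label{lemma:correct}
Algorithm~1 always solves queuing, and every delay is at most $2\tau+n$.
\end{lemma}

\begin{proof}
Edges are undirected. So in line 2 the holder hears the addressee exactly when the addressee hears the holder, and the two agree on whether the walker passes. Each chain therefore has one keeper at all times, and it changes only by appending. A request commits at most once, so it occurs at most once in all the chains. The closing phase produces the same total order at every node. This order keeps consecutive members of a chain consecutive, so it agrees with all outputs made in line 6.
\end{proof}

Let $S_s=G_{2s-1}\cap G_{2s}$, which is connected. Let $H_s$ consist of the edges of $S_s$ whose endpoints are both light. The walkers move independently, with transition matrix $P_s=I-L_s/(2d)$ in step $s$, where $L_s$ is the Laplacian of $H_s$. Since $H_s$ has degree at most $d$, the matrix $P_s$ is symmetric and stochastic, with eigenvalues in $[0,1]$. Hence $I-P_s^2\succeq I-P_s\succeq(I-P_s)^2$. For every vector $\rho$ this gives, in the Euclidean norm,
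\begin{equation}
\label{eq:energy}
\|\rho\|^2-\|P_s\rho\|^2\;\geq\;\frac{1}{2d}\sum_{\{x,y\}\in H_s}\bigl(\rho(x)-\rho(y)\bigr)^2\;\geq\;\|\rho-P_s\rho\|^2 .
\end{equation}
We say that a walk {\em visits $v$ at $s$} if it is at $v$ after $s$ steps of the joining phase.

\begin{lemma}
\label{lemma:hit}
Let $J\subseteq\{0,\ldots,\tau\}$. Suppose that for every $a\in J$, a walk that visits $v$ at $a$ makes in expectation at most $\Gamma$ visits to $v$ at elements $s\geq a$ of $J$. Then the probability that no walker visits $v$ at an element of $J$ is at most $\exp(-p|J|/\Gamma)$.
\end{lemma}

\begin{proof}
Let $f_x$ be the probability that a walk started at $x$ visits $v$ at some element of $J$. By the Markov property at the first such visit, its expected number of such visits is at most $f_x\Gamma$. The matrices are doubly stochastic, so these expectations sum to $|J|$ over all $x$. Thus $\sum_xf_x\geq|J|/\Gamma$, and the probability in question is $\prod_x(1-pf_x)\leq\exp(-p|J|/\Gamma)$.
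\end{proof}

\paragraph{Complexity in Graphs of Small Degree:}
If the degree is at most $\Delta$, we take $d=\Delta$ and use no leaders. Then $H_s=S_s$ is connected in every step.

\begin{lemma}
\label{lemma:bounded}
In this setting there is an absolute constant $c>0$ such that, for every node $v$ and every $j\leq\min\{\tau,n^2\}$, the probability that no walker visits $v$ by step $j$ is at most $\exp(-cp\sqrt{j/\Delta})$.
\end{lemma}

\begin{proof}
Let $\rho$ be a distribution with $z=\|\rho\|^2>2/n$. Some node has probability at least $z$, and at most $2/z<n$ nodes have probability at least $z/2$. So $H_s$ contains a path of at most $2/z$ edges along which $\rho$ drops by at least $z/2$. By Cauchy--Schwarz and \eqref{eq:energy}, one step decreases $z$ by at least $z^3/(16\Delta)$. It therefore increases $z^{-2}$ by at least $1/(8\Delta)$. After any $i$ steps,
\[
\|\rho\|^2\leq\max\bigl\{2/n,\;(1+i/(8\Delta))^{-1/2}\bigr\}.
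\]
The same holds if the matrices are applied in reverse order.

By symmetry of the matrices, the probability of returning to $v$ after $i$ steps is the inner product of two such distributions, each obtained in at least $\lfloor i/2\rfloor$ steps. For $i\leq n^2$ it is thus $O(\sqrt{\Delta/(i+1)})$. Apply Lemma~\ref{lemma:hit} with $J=\{0,\ldots,j\}$ and $\Gamma=O(\sqrt{\Delta(j+1)})$.
\end{proof}

\begin{theorem}
\label{theorem:bounded}
In $2$-interval connected networks of degree at most $\Delta$, with unbounded messages and an oblivious adversary, there is an error-free queuing algorithm of cost $O((\Delta k)^{1/3}n^{4/3})$.
\end{theorem}

\begin{proof}
Take $\tau=n$ and $p=(\Delta k/n^2)^{1/3}$. Every delay is at most $3n$. The first members of the walkers' chains contribute at most $3n\cdot pn$ in expectation.

Let $\sigma_v$ be the first step at which a walker visits $v$, and let $\sigma_v=n$ if there is none. Every other request $v$ has delay at most $3\sigma_v$. By Lemma~\ref{lemma:bounded},
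\[
\E\sigma_v\leq\sum_{j\geq 0}\exp(-cp\sqrt{j/\Delta})=O(\Delta/p^2).
\]
The cost is $O(pn^2+k\Delta/p^2)=O((\Delta k)^{1/3}n^{4/3})$.
\end{proof}

\paragraph{Complexity in Arbitrary Graphs:}
For $\Delta,k=\Theta(n)$, Theorem~\ref{theorem:bounded} gives nothing better than Lemma~\ref{lemma:counting}. We now use a smaller $d$, so that $H_s$ may be disconnected, and we use the leaders. Let $X=\lceil n^{1/41}\rceil$ and
\begin{gather*}
m_1=X^{39},\qquad y_1=X^{22},\qquad m_2=X^{11},\qquad y_2=d=X^{36},\qquad \tau=2Xm_1,\\
p=\frac{27\ln n}{X},\qquad \lambda_i=\frac{12\ln n}{y_i},\qquad M_i=\Bigl\lfloor\frac{m_iy_i}{24X^{41}}\Bigr\rfloor\quad(i=1,2).
\end{gather*}
We assume that $n$ is large enough for $p,\lambda_i\leq 1\leq M_i$. For smaller $n$ we use Lemma~\ref{lemma:counting}.

For the analysis, divide the joining phase into $m_1$ {\em windows} of $2X$ steps. Also divide it into $m_2$ {\em periods} of $m_1/m_2$ windows each.

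Consider a node $v$ and a window with steps $a+1,\ldots,b$. We follow the edges of the graphs $H_s$ forward and backward from $v$. Put $F_a=B_b=\{v\}$. Let $F_s$ consist of $F_{s-1}$ and its neighbors in $H_s$, and let $B_{s-1}$ consist of $B_s$ and its neighbors in $H_s$. The window is {\em open} for $v$ if $|F_b|\geq X$ or $|B_a|\geq X$. The walkers take care of the nodes with many open windows.

\begin{lemma}
\label{lemma:open}
If at least $m_1/3$ windows are open for $v$, then some walker visits $v$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Let $J$ be the set of starting indices $a$ of the open windows. Start a walk at $v$ at some element of $J$. Let $\rho_s$ be its distribution after step $s$, and let $D_s=\|\rho_{s-1}\|^2-\|\rho_s\|^2$. Then $\sum_sD_s\leq 1$, so $\sum_s\sqrt{D_s}\leq\sqrt{\tau}$. If $x$ and $y$ are equal or adjacent in $H_s$, then \eqref{eq:energy} gives
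\begin{equation}
\label{eq:move}
|\rho_{s-1}(x)-\rho_s(y)|\leq\sqrt{2dD_s}+\sqrt{D_s}\leq 3\sqrt{dD_s}.
\end{equation}

Take an open window with steps $a+1,\ldots,b$ that does not precede the start of the walk. If $|F_b|\geq X$, some $y\in F_b$ has $\rho_b(y)\leq 1/X$. We sum \eqref{eq:move} along a sequence of moves that leads from $v$ to $y$. If $|B_a|\geq X$, some $y\in B_a$ has $\rho_a(y)\leq 1/X$. We sum \eqref{eq:move} along a sequence from $y$ to $v$, and again along the sequence that stays at $v$. In both cases,
\[
\rho_a(v)\leq\frac1X+6\sum_{s=a+1}^{b}\sqrt{dD_s}.
\]
The windows are disjoint, so the expected number of visits at elements of $J$ is at most $|J|/X+6\sqrt{d\tau}$. Since $d\tau=2X^{76}$ and $|J|\geq X^{39}/3$, this is at most $27|J|/X$. Lemma~\ref{lemma:hit} bounds the probability of no visit by $\exp(-pX/27)=1/n$.
\end{proof}

In a window that is not open, $v$ has a round trip through a heavy node.

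\begin{lemma}
\label{lemma:contact}
If the window with steps $a+1,\ldots,b$ is not open for $v$, then there are a step $s$ in it and a node $w$ that is heavy in step $s$ such that
\[
(v,2a)\infl(w,2s-1)\infl(v,2b).
\]
\end{lemma}

\begin{proof}
Each of the sequences $F$ and $B$ is monotone and changes fewer than $X$ times. The window has $2X$ steps, so some step $s$ has $F_s=F_{s-1}$ and $B_{s-1}=B_s$. Both $F_{s-1}$ and $B_s$ then contain the component $C$ of $v$ in $H_s$. In particular $|C|<X\leq n$.

Since $S_s$ is connected, it has an edge from some $x\in C$ to a node outside $C$. This edge is not in $H_s$, so it has a heavy endpoint $w$, possibly $x$ itself. The edge is present in both rounds of step $s$. Therefore
\[
(v,2a)\infl(x,2s-2)\infl(w,2s-1)\infl(x,2s)\infl(v,2b).\qedhere
\]
\end{proof}

For each node $v$ and each window that is not open for it, fix one such pair $(w,s)$ and call it the {\em contact} of $v$ in that window. The window is {\em crowded} for $v$ if more than $y_1$ nodes have this same contact, and {\em sparse} otherwise.

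We say that $v$ is {\em $i$-connected} if there are at least $y_i/12$ nodes with each of which $v$ completes at least $M_i$ round trips by time $2\tau$.

\begin{lemma}
\label{lemma:partners}
Among the nodes with fewer than $m_1/3$ open windows, all but at most $6X^{40}$ are $1$-connected or $2$-connected.
\end{lemma}

\begin{proof}
Say that two distinct nodes {\em meet} in a time interval if each of them, at the start of the interval, influences the other at its end. Two successive meetings in disjoint intervals yield a round trip.

Call the windows {\em $1$-intervals} and the periods {\em $2$-intervals}. We claim that $v$ is $i$-connected if there are at least $m_iy_i/6$ pairs $(K,\ell)$ such that $v$ meets $\ell$ in the $i$-interval $K$. Indeed, the nodes that meet $v$ in fewer than $m_iy_i/(12n)$ of these intervals account for at most $m_iy_i/12$ pairs. Each other node accounts for at most $m_i$ pairs. So at least $y_i/12$ nodes meet $v$ in at least $m_iy_i/(12n)\geq 2M_i$ intervals, which proves the claim.

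A node $v$ with fewer than $m_1/3$ open windows has at least $m_1/3$ crowded windows or at least $m_1/3$ sparse ones. By Lemma~\ref{lemma:contact}, any two nodes with the same contact meet in that window. So in the first case $v$ meets at least $y_1$ nodes in each of $m_1/3$ windows, and it is $1$-connected.

For the second case, consider any node $v$ and any sparse window $W$ of $v$, with contact $(w,s)$. Choose $d$ neighbors $\ell\neq v$ of $w$ in round $2s-1$, and form the triples $(v,W,\ell)$. Call such a triple {\em lost} if $2s-1$ is the last round of its period in which $w$ and $\ell$ are adjacent.

In every triple, $\ell$ influences $w$ in round $2s-1$, and hence influences $v$ by the end of $W$. If the triple is not lost, then $v$ also influences $\ell$ within the period, through $w$ and a later edge between $w$ and $\ell$. So $v$ and $\ell$ meet in that period.

In a lost triple, the period and the nodes $w$ and $\ell$ determine $s$ and $W$. There are then at most $y_1$ choices of $v$, because the window is sparse. Hence there are at most $m_2n^2y_1\leq X^{115}$ lost triples in total. Since $m_1d=X^{75}$, at most $6X^{40}$ nodes have more than $m_1d/6$ lost triples.

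Any other node with at least $m_1/3$ sparse windows has at least $m_1d/6$ triples that are not lost. At most $m_1/m_2$ of them share the same period and the same $\ell$. This gives at least $m_2d/6=m_2y_2/6$ pairs as in the claim, so the node is $2$-connected.
\end{proof}

\begin{theorem}
\label{theorem:general}
In arbitrary $2$-interval connected networks, with unbounded messages and an oblivious adversary, there is an error-free queuing algorithm of cost $O(n^{2-1/41}\log n)$ for every $k\leq n$.
\end{theorem}

\begin{proof}
The requests that finish in the joining phase contribute at most $2\tau n=O(n^2/X)$. Every other request has delay $O(n)$ by Lemma~\ref{lemma:correct}. It suffices to show that their expected number is $O((n\log n)/X)$. Each of them is of one of three kinds.

{\em It is first in the chain of a walker or a leader.} The expected number of these chains is at most $n(p+\lambda_1+\lambda_2)=O((n\log n)/X)$.

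{\em It never commits.} A request that is visited by a walker commits then, unless it has done so already. An $i$-connected request commits if one of the nodes in the definition of $i$-connectedness is a leader of class $i$, since $\theta_i\leq M_i$. This fails with probability at most $\exp(-\lambda_iy_i/12)=1/n$. By Lemmas~\ref{lemma:open} and~\ref{lemma:partners}, the expected number of requests of this kind is at most $6X^{40}+1=O(n/X)$.

{\em It commits to a leader but does not learn its place by time $2\tau$.} Let $N(v,\ell)$ be the number of round trips that $v$ completes with $\ell$ by time $2\tau$. Suppose that $v$ commits to $\ell$ on completing round trip $\theta_i$. The next round trip carries the commitment to $\ell$ and brings back the updated chain. So $v$ is of this kind only if $\theta_i=N(v,\ell)$ for some $i$ and some leader $\ell$ of class $i$. The numbers $N(v,\ell)$ are fixed by the graph sequence, and the thresholds are independent of the choice of leaders. By a union bound, the probability is at most
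\[
\frac{n\lambda_1}{M_1}+\frac{n\lambda_2}{M_2}
=O\Bigl(\frac{X^{19}\log n}{X^{20}}+\frac{X^{5}\log n}{X^{6}}\Bigr)
=O\Bigl(\frac{\log n}{X}\Bigr).
\]
Summing over the requests completes the proof.
\end{proof}

\paragraph{Complexity with Small Messages:}
Without leaders, large messages are needed only in the closing phase, and we can replace that phase by token dissemination. Repeatedly flooding the smallest remaining token disseminates $q$ tokens, and detects that none is left, in $O(n(q+1))$ rounds. We also use \cite[Theorem~2.3]{HKa}: in $1$-interval connected networks, a Las Vegas algorithm disseminates $q\leq n$ tokens of $O(\log n)$ bits with $O(\log n)$-bit messages in $O(nq/\log n+n\log n)$ rounds, in expectation and with high probability.

\begin{theorem}
\label{theorem:small}
Consider $2$-interval connected networks of constant degree, an oblivious adversary, and $O(\log n)$-bit messages. For every $k\leq n$:
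\begin{enumerate}
\item[(a)] an error-free algorithm completes both queuing and counting in $O(n^{4/3}\log^{2/3}n)$ rounds with probability $1-O(n^{-5})$;
\item[(b)] there is an error-free queuing algorithm of cost $O(n^2/\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $d=\Delta$ and no leaders. Represent a chain by a record of its first member, its last member, and its length. A request that joins a chain stores the first member and its own position. In the joining phase a message contains only the UID of its sender and the records and addressees of at most $30$ walkers. Any further walkers at that node stay where they are.

In the closing phase, disseminate the records of all nonempty chains, including one for each request that is still free. Every request can then compute its predecessor and its rank. Correctness follows as in Lemma~\ref{lemma:correct}.

Take $p=n^{-2/3}\log^{2/3}n$ for (a) and $p=n^{-1/2}\log^{1/4}n$ for (b). Take $\tau=\lceil Cp^{-2}\log^2n\rceil$ for a large constant $C$. For large $n$ we have $p\leq n^{-1/3}$ and $\tau<n^2$. Without the limit of $30$, the number of walkers at a given node after a given step is a sum of independent indicators with total mean $p$. It exceeds $30$ with probability at most $p^{30}\leq n^{-10}$. By a union bound, Lemma~\ref{lemma:bounded}, and a Chernoff bound, the following all hold with probability $1-O(n^{-5})$: the limit never applies, every node is visited, and there are at most $2pn$ walkers.

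For (a), use flooding. The number of rounds is then $O(\tau+pn^2)=O(n^{4/3}\log^{2/3}n)$.

For (b), use the algorithm of \cite{HKa}. As in Theorem~\ref{theorem:bounded}, the requests that finish in the joining phase contribute $O(n/p^2)$ in expectation. The $O(pn)$ first members each wait $O(\tau+pn^2/\log n+n\log n)=O(pn^2/\log n)$ rounds in expectation. Both contributions are $O(n^2/\sqrt{\log n})$. Conditioned on the exceptional event, the expected total delay is $O(n^3)$, so that event contributes $o(1)$.
\end{proof}

\section{An Inherent Limitation}
\label{section:limitation}

We show that no error-free algorithm comes close to the $O(n)$ total delay of the static path when $T$ is small. While a request is being offered as a predecessor to a distant node, there is a stretch of time in which neither side could use it if the two were separated. A fast algorithm has many requests in this state at once, and a single rewiring blocks all of them.

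\begin{theorem}
\label{theorem:limit}
There is a constant $h_0$ such that the following holds whenever $h=\min\{k,\lfloor n/(16T)\rfloor\}\geq h_0$. Every error-free queuing algorithm for $T$-interval connected networks of degree at most three has cost $\Omega(n\sqrt h)$, even with unbounded messages. The bound is attained on a network in which edges are added at most once and removed at most once.
\end{theorem}

\begin{proof}
Let $Q$ be the cost of the algorithm, and assume that it is finite. Put $g=\lfloor n/(8h)\rfloor$ and $L=\lfloor n/4\rfloor$. Then $g\geq T$ and $gh\geq n/16$.

Arrange $n-h$ nodes in a permanent path, the {\em spine}. Choose $h$ {\em anchors} on it at spacing $2g$, all at distance more than $L$ from both ends. The other $h$ nodes issue the requests. In the static network $G^*$, each request is a leaf attached to its own anchor.

Let $t=\lfloor 2Q/h\rfloor+1$. If $t>L$, then $Q=\Omega(nh)$ and we are done. So assume $t\leq L$. On $G^*$, in expectation at most $h/2$ requests have delay greater than $t$. Hence in expectation at least $h/2-1$ distinct UIDs are output by time $t$. By considering a uniformly random coloring, we can fix a coloring of the requests with red and blue such that blue nodes output, in expectation, at least $(h/2-1)/4\geq h/16$ red UIDs by time $t$.

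For integers $a,b\geq 0$ define a network $G(a,b)$ with the same spine. The red requests keep their anchor edges in rounds $r\leq a$. In rounds $r>a-T$ they form a path attached to the left end of the spine. The blue requests do the same with $b$ and the right end. The old and new edges overlap, so $G(a,b)$ is $T$-interval connected. Its degree is at most three.

Use the same UIDs and coins in all these networks. Let $R(a)$ and $B(a)$ be the sets of UIDs output by time $L$ in $G(a,a)$ by the red and the blue nodes, respectively. The following two statements hold with probability one.

\smallskip
{\em (i) If $|a-b|\leq g$, then $R(a)\cap B(b)=\emptyset$.}
The networks $G(a,b)$ and $G(a,a)$ agree in all rounds up to $a-2g$. After that they differ only in edges whose endpoints are blue requests, blue anchors, or the right end. To reach a red request, a difference must travel along the spine from a blue anchor or the right end. It must then either cross a red anchor edge by round $a$, or pass through the left end. The first takes more than $2g$ rounds and so comes too late. The second takes more than $L$ rounds.

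Thus the red nodes output exactly the UIDs in $R(a)$ by time $L$ in $G(a,b)$. By symmetry, the blue nodes output those in $B(b)$. No UID is output twice in a correct run, which proves (i).

\smallskip
{\em (ii) If $b<g$, then $B(b)$ contains no red UID.}
By the same distances, no red node influences a blue node by time $L$ in $G(b,b)$. If a blue node output the UID of a red node $u$, it would also do so in the instance where $u$ issues no request. That would be an error.

\smallskip
Put $t'=t+T$. The networks $G(t',t')$ and $G^*$ agree up to time $t$. So $B(t')$ contains at least $h/16$ red UIDs in expectation. For each such UID $u$, let $b\leq t'$ be least with $u\in B(b)$. By (ii), $b\geq g$. For each of the $g$ values $a=b-g,\ldots,b-1$, we have $u\notin B(a)$ by minimality and $u\notin R(a)$ by (i).

Let $U(a)$ count the requests whose UID is not output by time $L$ in $G(a,a)$. We have shown that
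\[
\sum_{a=0}^{t'-1}\E U(a)\geq\frac{gh}{16}\geq\frac{n}{256}.
\]
Only one request may output $\bot$, so at least $U(a)-1$ requests are unfinished at time $L$. Therefore $\E U(a)\leq 1+Q/L$. Also $t'\leq 2Q/h+1+T\leq(2Q+n)/h$. Together,
\[
\frac{n}{256}\leq\frac{2Q+n}{h}\Bigl(1+\frac QL\Bigr).
\]
Hence $(Q+n)^2=\Omega(n^2h)$, and $Q=\Omega(n\sqrt h)$ for $h\geq h_0$. We used the bound $Q$ on the expected total delay only for $G^*$ and the networks $G(a,a)$, which gives the last statement of the theorem.
\end{proof}

\section{Discussion}
\label{section:discussion}

With unbounded messages and an oblivious adversary, the separation of Busch and Tirthapura holds in $T$-interval connected networks exactly when $T\geq 2$. For $k=n$, both problems cost $\Theta(n^2)$ at $T=1$. From $T=2$ on, queuing is cheaper by a polynomial factor, while counting stays quadratic.

Several questions remain. We have not determined the exact exponent for constant $T\geq 2$. For error-free algorithms it lies between $3/2$ and $5/3$ when the degree is bounded, and between $3/2$ and $2-1/41$ in general. Against a strongly adaptive adversary, Theorem~\ref{theorem:one} settles the case $T=1$, but we do not know whether there is a separation for constant $T\geq 2$. Such an adversary can react to the walkers and to the commitments, which our analysis does not allow. Finally, our lower bounds concern total delay. They do not give the superlinear lower bound on round complexity with small messages that is also asked for in \cite{SB}. Theorem~\ref{theorem:small} shows that a nearly quadratic bound of that kind would have to exploit $T=1$, large degrees, adaptivity, or a restriction on the algorithm.

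\end{document}
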